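# RAFTER: Randomized Aggregatable Forecast-Error Response

Claude

*Autonomous unpublished manuscript*

## Abstract

RAFTER is a local randomizer that lets an operator follow the daily average of values held by $N$ clients, while each client conceals how its own value moves. A value may be constant, alternate, be redrawn every day, or follow any other hidden Markov model with $k$ states. In every case the client's reports are $(\varepsilon,\delta)$-indistinguishable from coin flips. Nobody needs to know the model, nothing is assumed about its mixing time or number of changes, and the estimates are accurate on arbitrary data.

We prove that the error over $T$ days is $k^{3/2}/(\varepsilon\sqrt N)$ up to logarithmic factors. Ordinary randomized response pays $\sqrt T/(\varepsilon\sqrt N)$, and we show that for large populations no local randomizer beats the smaller of the two. For stationary reversible models the dependence on $k$ disappears. The main tool is a resolvent bound that holds uniformly over all stochastic matrices of a given size.

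## 1 Introduction

Telemetry is collected repeatedly, and the values it measures do not stay still. RAPPOR, due to Erlingsson, Pihur and Korolova [1], handles repetition by *memoization*: a client randomizes each distinct value once and bases all later reports of that value on the result. Its authors consider this fully effective for values that are constant or change without correlation, and they warn about the cases in between. One of their examples is a client that alternates between two values.

Memoization protects those two values, but the alternation stays visible. In general, a long-term observer learns whether a client's value changes, how often, and with what rhythm. These habits can be as sensitive as the values. We ask: *can a client report a changing value without revealing the law by which it changes, and at what cost?*

An example suggests that it can. Let $v_1,v_2,\ldots\in\{\pm1\}$ be independent with a secret common mean. Daily randomized responses eventually give the mean away. But random signs with expectations $(v_2-v_1)/2,\ (v_4-v_3)/2,\ldots$ are independent fair coins, whatever the mean is. Averaged over clients, they still measure how the population changed. Other clients can report differences over longer periods, and the operator can add the differences up.

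RAFTER extends this idea to all finite-state dynamics. It replaces differences by the errors of a fixed linear forecaster, chosen so that no small Markov chain can predict those errors far in advance.

### 1.1 The Collection Problem

Each client holds a value $v_t\in[-1,1]$ on days $t=1,\ldots,T$, where $T\ge2$. Strings are treated in Section 2.1. Clients run the same algorithm with independent coins, and everything a client sends forms its *transcript*. On day $t$, the operator estimates the average of the $N$ current values. The *error* is the root-mean-square error of this estimate, maximized over days and over **all** assignments of trajectories to clients.

A *source* is a time-homogeneous Markov chain $X_1,X_2,\ldots$ together with values $v_t$. Given the chain, the values are independent, and the law of $v_t$ depends only on $X_t$. We consider two classes.

- A *$k$-state source* has at most $k$ states and any initial distribution.
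- A *reversible source* has any state space, possibly infinite, and starts from a distribution for which the chain is reversible.

Laws $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Throughout, $0<\varepsilon,\beta\le1$ and $0<\delta\le1/2$. A *secret* is any event of probability at least $\beta$ concerning the states and values, such as "the value changed on day 100."

**Definition.** An algorithm *hides* a class of sources if there is a single law $R$ such that, for every source in the class and every secret, the law of the transcript given the secret is $(\varepsilon,\delta)$-close to $R$.

Taking the sure event as the secret shows that the source itself is hidden. Other secrets protect facts about the trajectory, even from an attacker who knows the source.

### 1.2 What RAFTER Achieves

Write $\Lambda=\ln(kNT/(\beta\delta))$. RAFTER runs online in polynomial time, hides all $k$-state sources, and has error

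$$O\!\left(\frac{k^{3/2}\Lambda^5}{\varepsilon\sqrt N}\right).$$

When configured with $k=1$, it already hides all reversible sources, however many states they have (Theorems 2 and 3).

The exponent $3/2$ is optimal (Theorem 4). For large $N$ and small $\delta$, the best error for hiding $k$-state sources is, up to logarithmic factors,

$$\frac{\min\{k^{3/2},\sqrt T\}}{\varepsilon\sqrt N}.$$

Thus chains with only $T^{1/3}$ states are already as expensive to hide as arbitrary trajectories.

The next section gives the algorithm. We then prove its privacy, analyze decoding, and discuss attacks, limitations and earlier work.

## 2 The Basic RAFTER Algorithm

For a sufficiently large absolute constant $c_0$, set

$$d=\lceil c_0\Lambda\rceil,\quad K=7k,\quad G=140000\,kd^2,\quad a=\frac1{\sqrt{8d}},\quad \rho=\frac{\varepsilon}{4\sqrt{\ln(5/\beta)\ln(4/\delta)}}.$$

Let $\Omega$ be the set of roots of unity of order at most $K$. There are at most $K^2$ of them, and their arguments are at least $2\pi/K^2$ apart. A *trend* is a real function on the integers of the form

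$$p(t)=\sum_{\omega\in\Omega}p_\omega(t)\,\omega^t,$$

where each $p_\omega$ is a complex polynomial of degree below $d$.

Put $n_0=n_1=\lceil25dK^2(1+2\ln K)\rceil$, and $n_{j+1}=2n_j$ for $j\ge1$. Let $L$ be the least $j\ge1$ with $n_j\ge T$. For $i\ge0$, the $i$th *block* of level $j$ consists of days $in_j+1,\ldots,(i+1)n_j$. Its *window* $W$ consists of the preceding $16d^2n_j$ days. We set $v_t=0$ for $t\le0$, and write $\|p\|_W^2$ for the average of $|p|^2$ over $W$.

**Lemma 1.** *For a block $I$ of length $n$ with window $W$, every trend $p$ is determined by its values on $W$, and*

$$\max_{t\in I}|p(t)|\le8dK\|p\|_W,\qquad \sum_{t\in I}p(t)^2\le66d^2n\|p\|_W^2.$$

The proof is in the Appendix. The *forecast* for a block is the least-squares fit of a trend to the values in its window. Being an orthogonal projection, it has $\|p\|_W\le1$.

Let $F_0(t)=v_t$. For $j\ge1$, let $F_j(t)$ be the value at $t$ of the forecast for the level-$j$ block containing $t$. Since $F_L=0$ on $[1,T]$,

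$$v_t=\sum_{j=0}^{L-1}\bigl(F_j(t)-F_{j+1}(t)\bigr).\tag{1}$$

Each client announces a uniformly random *cohort* $(j,s)$, with $0\le j<L$ and $0\le s<G$. It reports only on the level-$j$ blocks whose index is congruent to $s$ modulo $G$. For each such block, it performs the following steps.

1. **Signal.** Form a vector $u=(u_1,\ldots,u_D)$.
   - If $j=0$, its coordinates are $(v_t-F_1(t))/(10d\sqrt{n_1})$ for the days $t\le T$ of the block.
   - If $j\ge1$, let $p$ be the block's forecast and $p^+$ the forecast for the level-$(j+1)$ block containing it. Let $u$ be the coordinates of $(p-p^+)/5$ in a public basis of trends that is orthonormal for $\|\cdot\|_W$.

2. **Linear response.** Start with $Z_0=0$ and generate signs $S_1,\ldots,S_D$ in order.
   - If $|Z_{l-1}|\le1/2$, draw $S_l$ with mean $au_l/(1+Z_{l-1})$ and set $Z_l=Z_{l-1}+au_lS_l$.
   - Otherwise draw a fair sign and set $Z_l=Z_{l-1}$.

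3. **Randomized response.** Using one coin for the whole block, let $S'=S$ with probability $\rho$. Otherwise let $S'$ consist of independent fair signs.

4. **Report.** If $j=0$, send $S'_l$ on the $l$th day of the block. If $j\ge1$, send all of $S'$ on its first day.

No step uses future values. The signal has three properties.

**(S1)** It is a linear function of the values on the $M=34d^2n_j$ days ending with the block. It vanishes when those values agree with a trend, since each fit then recovers that trend.

**(S2)** It has $\|u\|_2\le1$ for all values in $[-1,1]$. At level 0 this follows from $1+\sqrt{66}\,d\le10d$. At higher levels, $W$ lies in the union of the larger block and its window. Lemma 1 then gives $\|p^+\|_W^2\le2+132/16<16$.

**(S3)** For $t$ in the block, $F_j(t)-F_{j+1}(t)=\langle b_j(t),u\rangle$ for a public vector $b_j(t)$. Here $\|b_0(t)\|_2=10d\sqrt{n_1}$, and Lemma 1 gives $\|b_j(t)\|_2\le40dK$ for $j\ge1$.

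Step 2 makes the law of the response almost linear in $u$. For a sign vector $g$, let $Z(g;u)$ be the final value of the recursion when $S=g$.

**Lemma 2.** *The response $S$ has density $1+Z(\cdot\,;u)$ with respect to the uniform law. The function $Z(\cdot\,;u)$ is odd and bounded by 1. For uniform $g$,*

$$\mathbb E\,|Z(g;u)-a\langle u,g\rangle|\le e^{-d}.$$

*Moreover, $\mathbb ES_l=au_l\pi_l$ with $1-2e^{-d}\le\pi_l\le1$.*

*Proof.* The $l$th sign has conditional probability $\frac12(1+Z_l)/(1+Z_{l-1})$, and these factors telescope. The stopping rule is symmetric, and $|Z_l|\le1/2+a<1$.

For uniform signs, Hoeffding's maximal inequality bounds the probability of ever stopping by $2e^{-1/(8a^2)}=2e^{-d}$. After stopping, the omitted sum has conditional second moment at most $a^2$. So the expected difference is at most $2ae^{-d}\le e^{-d}$.

Finally, $\mathbb ES_l=\mathbb E[g_lZ(g;u)]=au_l\pi_l$, where $\pi_l$ is the probability under uniform signs of not stopping before step $l$. ∎

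### 2.1 RAFTER Modifications

- **String RAFTER.** Each client announces its own pairwise independent uniform hash $H$ from strings to $\{\pm1\}$, and runs RAFTER on $H(v_t)$.

- **Everlasting RAFTER.** With no horizon, restart the algorithm in epochs $r=1,2,\ldots$ of length $2^r$. In epoch $r$, compute $d$ with $\delta2^{-r}$ in place of $\delta$. Keep $\rho$ unchanged, except that the epoch's first reported block uses $\rho/r^2$.

Both are analyzed along with the basic algorithm.

## 3 Privacy of RAFTER

The proof has three parts. Each signal has conditional mean nearly zero, given everything up to the previous reported block. The linear responses are therefore nearly uniform. Step 3 preserves approximate uniformity after conditioning on a secret.

### 3.1 Unpredictability of the Signal

In this subsection, $\|\cdot\|$ is the maximum norm or its operator norm. Let $\Delta(\theta)$ be the angular distance from $e^{i\theta}$ to $\Omega$.

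**Lemma 3.** *For every $k\times k$ stochastic matrix $A$ and every $z=|z|e^{i\theta}$ with $|z|>1$ and $\Delta(\theta)>0$,*

$$\|(z-A)^{-1}\|\le\frac{126k}{\Delta(\theta)}.$$

*Proof.* Suppose $\|(z-A)w\|\le1$ and $w\neq0$. Define

$$h(\varphi)=\max\Bigl\{0,\ \max_x\operatorname{Re}(w_xe^{-i\varphi})\Bigr\}.$$

Each $w_x$ is within distance 1 of $e^{-i\theta}(Aw)_x/|z|$. The point $(Aw)_x/|z|$ is a convex combination of $0$ and the coordinates of $w$. Hence $h(\varphi)\le h(\varphi+\theta)+1$.

By Dirichlet's approximation theorem, some $1\le q\le K$ satisfies $q\theta\equiv\pm\psi\pmod{2\pi}$ with $0\le\psi\le2\pi/K\le1/k$. By the definition of $\Delta$, we have $\psi\ge q\Delta(\theta)$. The function $h(\varphi)-h(\varphi+q\theta)$ is at most $q$ and has integral zero, so

$$\int_0^{2\pi}|h(\varphi+\psi)-h(\varphi)|\,d\varphi\le4\pi q.\tag{2}$$

We now bound this integral from below. Consider the arc of length $2\pi/3$ centered at the argument of a largest coordinate of $w$. On this arc, $h\ge\|w\|/2$. The directions in which a given coordinate attains the maximum form a convex cone. So the arc splits into at most $k$ intervals, on each of which $h(\varphi)=r\cos(\varphi-\gamma)$ for some $\gamma$ and some $r\ge\|w\|/2$.

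Take such an interval of length $\ell+\psi$, with $\ell>0$. On a subinterval of length $\ell$, the integrand in (2) equals

$$2r\sin(\psi/2)\,|\sin(\varphi+\psi/2-\gamma)|.$$

We have $2r\sin(\psi/2)\ge0.47\|w\|\psi$. The integral of $|\sin|$ over any interval of length $\ell\le2\pi/3$ is at least $4\sin^2(\ell/4)\ge0.22\ell^2$.

The lengths $\ell$ sum to at least $2\pi/3-k\psi\ge1$, so their squares sum to at least $1/k$. The integral in (2) is therefore at least $\|w\|\psi/(10k)$. This gives $\|w\|\le40\pi kq/\psi\le126k/\Delta(\theta)$. ∎

A chain can therefore keep time only at frequencies near $\Omega$. The signal removes exactly those frequencies.

**Lemma 4.** *Let $M\ge dK^2$ and $\tau=4032kM$. Suppose $P(z)=\sum_{0\le s<M}c_sz^s$ has $\sum_s|c_s|\le1$ and vanishes to order at least $d$ at each point of $\Omega$. Then every $k\times k$ stochastic matrix $A$ satisfies*

$$\|A^\tau P(A)\|\le3\tau e^{-d}.$$

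*Also, $|x^\tau P(x)|\le e^{-d}$ for all $x\in[-1,1]$.*

*Proof.* Put $\eta=d/(16M)$ and $\nu=\eta/(252k)=d/\tau$. On the disc $|z-\omega|\le d/M$ we have $|P(z)|\le e^d$. The Schwarz lemma for a zero of order $d$ gives

$$|P(z)|\le(e/8)^d\le e^{-d}\qquad\text{if }|z-\omega|\le2\eta\text{ for some }\omega\in\Omega.\tag{3}$$

The claim about real $x$ follows. Within $2\eta$ of $\pm1$, use (3). Elsewhere, $|P(x)|\le1$ and $|x|^\tau\le e^{-2\eta\tau}\le e^{-d}$.

Call a direction $\theta$ *far* if $\Delta(\theta)\ge\eta$, and *near* otherwise. In far directions, Lemma 3 and continuity give $\|(z-A)w\|\ge2\nu\|w\|$ for $|z|\ge1$. By the triangle inequality, $z-A$ is invertible throughout $|z|\ge1-\nu$ in these directions, with $\|(z-A)^{-1}\|\le1/\nu\le\tau$.

Form a contour that follows $|z|=1-\nu$ in far directions and $|z|=1+1/\tau$ in near directions, joined by radial segments. It encloses the spectrum of $A$. There are at most $2K^2$ segments, each of length at most $2\nu$, so its total length is below $6.3$.

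The resolvent has norm at most $\tau$ on the whole contour. On the outer arcs this follows from $\|A\|=1$.

On the inner arcs, $|z|^\tau\le e^{-d}$ and $|P(z)|\le1$. On the rest of the contour, $|z|^\tau\le e$ and (3) applies. Cauchy's formula

$$A^\tau P(A)=\frac1{2\pi i}\oint z^\tau P(z)(z-A)^{-1}\,dz$$

now bounds the norm by $(6.3/2\pi)\,\tau e^{1-d}\le3\tau e^{-d}$. ∎

### 3.2 Privacy of the Linear Response

For the analysis, we generate the response in another way. Draw a uniform sign vector $g$, then a single sign $B$ with mean $Z(g;u)$, and set $S=Bg$. Since $Z$ is odd, $S$ has the density in Lemma 2.

Step 3 then amounts to keeping $B$ with probability $\rho$ and otherwise replacing it by a fair sign. It suffices to prove privacy when both $g$ and the resulting sign are revealed.

**Theorem 1.** *Fix a cohort and a $k$-state or reversible source. The joint law of the pairs $(g,B)$ over all reported blocks is within total variation distance $\beta\delta/6$ of a law whose density with respect to the uniform law is at most 2.*

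*Proof.* Consider a reported block other than the first. Let $t_0$ be the last day of the previous reported block. Let $\mathcal H$ contain the states and values through day $t_0$, together with all earlier pairs.

The $M$ days in (S1) begin on day $t_0+\tau'$, where

$$\tau'=Gn_j-M+1\ge4032kM=\tau.$$

Write a coordinate of the signal as $u_l=\sum_{s<M}c_sv_{t_0+\tau'+s}$. By (S2), $\sum_s|c_s|\le1$. Trends are invariant under shifts, so (S1) gives $\sum_sc_ss^m\omega^s=0$ for all $m<d$ and $\omega\in\Omega$. Thus $P(z)=\sum_sc_sz^s$ satisfies the hypotheses of Lemma 4.

Let $A$ be the transition operator and $y(x)$ the mean value emitted in state $x$. The Markov property gives

$$\mathbb E[u_l\mid\mathcal H]=\bigl(A^{\tau'}P(A)y\bigr)(X_{t_0}).$$

For a $k$-state source, this has absolute value at most $3\tau e^{-d}$. For a reversible source with stationary law $\pi$, the operator $A$ is a self-adjoint contraction on $L^2(\pi)$, and $X_{t_0}\sim\pi$. The spectral theorem and the last claim of Lemma 4 then bound the $L^2$ norm by $e^{-d}$.

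The new vector $g$ is independent of $(\mathcal H,u)$. So in both cases Lemma 2 yields

$$\mathbb E\,\bigl|\mathbb E[B\mid\mathcal H,g]\bigr|\le(3D\tau+1)e^{-d}.$$

Couple each $B$ after the first, in turn, with a fresh fair sign. The probability of any disagreement is at most $T(3D\tau+1)e^{-d}$. Both $D$ and $\tau$ are bounded by fixed polynomials in $k,T,d$, so this is at most $\beta\delta/6$ when $c_0$ is large enough.

In the coupled law only the first sign can be biased, so its density is at most 2. ∎

### 3.3 Privacy of the Randomized Response

We use the two-function forms of hypercontractivity [18] and reverse hypercontractivity [19]. Let $B$ be uniform on $\{\pm1\}^m$. Obtain $B'$ by independently keeping each coordinate with probability $\rho$ and otherwise resampling it. If $x,y\in(0,1)$ and $xy\ge\rho^2$, then for all nonnegative $f,h$,

$$\|f\|_{1-x}\|h\|_{1-y}\ \le\ \mathbb E[f(B)h(B')]\ \le\ \|f\|_{1+x}\|h\|_{1+y}.\tag{4}$$

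The norms are taken under the uniform law $U$.

**Lemma 5.** *Let $C_1,C_2\ge1$ and $\rho=\varepsilon/(4\sqrt{C_1C_2})$. If a law on $\{\pm1\}^m$ has density $f\le e^{C_1}$, then its image $Q$ under this noise is $(\varepsilon,2e^{-C_2})$-close to $U$.*

*Proof.* Take $x=\varepsilon/(4C_1)$ and $y=\varepsilon/(4C_2)$. Since $\mathbb Ef=1$ and $f\le e^{C_1}$, we have $\|f\|_{1+x}\le e^{\varepsilon/4}$ and $\|f\|_{1-x}\ge e^{-\varepsilon/3}$. Applying (4) to the indicator of an event $E$ gives

$$e^{-\varepsilon/3}\,U(E)^{1/(1-y)}\le Q(E)\le e^{\varepsilon/4}\,U(E)^{1-y}.$$

If $U(E)\ge e^{-C_2}$, then $Q(E)/U(E)\in[e^{-2\varepsilon/3},e^{\varepsilon/2}]$. Otherwise both probabilities are at most $2e^{-C_2}$. ∎

**Theorem 2.** *RAFTER hides all $k$-state sources and all reversible sources. The reference law consists of a random cohort followed by fair signs.*

*Proof.* Fix the cohort, the source and a secret. Let $f_0(g,B)$ be the joint density of all pairs, and $f(g,B)$ their density given the secret.

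We have $f\le f_0/\beta$. Theorem 1 gives $\mathbb E_U(f_0-2)_+\le\beta\delta/6$. Hence $\mathbb E_U(f-2/\beta)_+\le\delta/6$.

The vectors $g$ remain uniform given the secret, so each $f(g,\cdot)$ is a probability density. Cap it at $2/\beta$ and spread the removed mass uniformly. The new density is at most $3/\beta$, and the joint law has moved by at most $\delta/6$ in total variation.

Apply Lemma 5 for each $g$, with $C_1=\ln(5/\beta)$ and $C_2=\ln(4/\delta)$. After step 3, the modified law is $(\varepsilon,\delta/2)$-close to uniform. Undoing the modification adds at most $e^\varepsilon\delta/6<\delta/2$. Finally, average over the cohort. ∎

For String RAFTER, fix the hash. A source emitting strings becomes a source emitting signs, with the same chain, and Theorem 2 applies.

For Everlasting RAFTER, run the coupling of Theorem 1 across all epochs. Its failure probabilities sum to at most $\beta\delta/6$. The first sign of epoch $r$ can be viewed as having its mean multiplied by $r^{-2}$ before the usual step 3. The coupled density is then at most $\prod_r(1+r^{-2})<4$.

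Capping at $4/\beta$ now gives density at most $5/\beta$, which Lemma 5 still covers. So the same $(\varepsilon,\delta)$ holds for every finite prefix, and therefore for the infinite transcript.

## 4 Decoding of Reports

Suppose a client of level $j$ reports $S'$ on the block containing day $t$. The operator computes

$$Y_t=\frac{LG}{a\rho}\,\langle b_j(t),S'\rangle.$$

If the client does not report on that block, $Y_t=0$. The estimate is the average of $Y_t$ over clients. It uses only signs received by day $t$.

**Theorem 3.** *RAFTER has error $O\bigl(k^{3/2}\Lambda^5/(\varepsilon\sqrt N)\bigr)$.*

*Proof.* Fix any trajectory. For each $j$, the client reports on the level-$j$ block containing $t$ with probability $1/(LG)$. By (1), (S2), (S3) and Lemma 2,

$$|\mathbb EY_t-v_t|\le2e^{-d}\sum_j\|b_j(t)\|_2\le1/N$$

when $c_0$ is large enough.

The density of $S'$ is 1 plus an odd function, so $\mathbb E\langle b,S'\rangle^2=\|b\|_2^2$ for every $b$. Hence

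$$\mathbb EY_t^2=\frac{LG}{a^2\rho^2}\sum_j\|b_j(t)\|_2^2\le\frac{8dLG}{\rho^2}\bigl(100d^2n_1+1600Ld^2K^2\bigr).$$

Here $d,L=O(\Lambda)$, $G=O(k\Lambda^2)$, $n_1=O(k^2\Lambda^2)$ and $1/\rho=O(\Lambda/\varepsilon)$. The second moment is therefore $O(k^3\Lambda^{10}/\varepsilon^2)$. Averaging over independent clients divides the variance by $N$. ∎

To estimate the frequency of a string $x$, average $H(x)Y_t$. Since $\mathbb E[H(x)H(v_t)]=\mathbf 1\{v_t=x\}$, the same error bound holds for any size of alphabet.

In Everlasting RAFTER, the decoder uses $\rho/r^2$ for the first reported block of epoch $r$. The error on day $t$ is then $O\bigl(k^{3/2}\ln^7(2kNt/(\beta\delta))/(\varepsilon\sqrt N)\bigr)$.

### 4.1 How Much Must Hiding Cost?

A simpler algorithm sends, each day, a fresh sign with mean $\rho v_t$. By Lemma 5 with $C_1=T$ and $C_2=\ln(2/\delta)$, a suitable $\rho$ hides every source with error $O\bigl(\sqrt{T\ln(2/\delta)}/(\varepsilon\sqrt N)\bigr)$. The better of this algorithm and RAFTER is optimal up to logarithmic factors.

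**Theorem 4.** *There are absolute constants $c,k_0>0$ with the following property. Suppose $k\ge k_0$, $T\ge k^3$, $\delta\le\varepsilon^2/k^3$ and $N\ge k^6/\varepsilon^2$. Every algorithm that hides all $k$-state sources, with any decoder, has error at least*

$$\frac{c\,k^{3/2}}{\varepsilon\sqrt N}.$$

*This holds even for $\beta=1$ and binary values, and even if clients and operator work offline.*

When $k^3>T$, apply the theorem with $\lfloor T^{1/3}\rfloor$ states to get a bound of order $\sqrt T/(\varepsilon\sqrt N)$.

The proof is in the Appendix, but the exponent has a short explanation. Deterministic cycles on at most $k$ states provide about $k^2$ frequencies. A cycle that occasionally slips can be tuned to about $k$ distinguishable frequencies near each of these, while still keeping time for about $k^3$ days. Hiding the source is therefore as hard as hiding one of $k^3$ nearly orthogonal trajectories.

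## 5 Attack Models and Limitations

We first show what an attacker gains from the pattern that memoization leaves visible. Take RAPPOR's Chrome parameters [1]: 128 bits, two hash functions, $f=3/4$, $p=1/2$ and $q=3/4$. Let a client's values be independent across days, equal to $x$ with probability $2/3$ and to $x'$ otherwise.

The long-run frequency of each reported bit takes one of four distinct values. It determines that bit in both memoized responses, so the attacker eventually learns both responses and which belongs to $x$.

The two responses differ in each position independently, with probability at least $15/32$. Each differing position contributes a Bhattacharyya factor $\gamma=\sqrt{3/8}+\sqrt{1/8}$. In the limit, the attacker's probability of misidentifying a given day's value is at most

$$\sqrt{2/9}\,\Bigl(1-\tfrac{15}{32}(1-\gamma)\Bigr)^{128}<0.061.$$

Differential privacy at RAPPOR's longitudinal level $\varepsilon_\infty=4\ln(5/3)$ would force an error probability above $0.114$. This does not contradict the theorems of [1], which concern a fixed value. It does show that uncorrelated changes are not automatically safe. For RAFTER, this client is a one-state source.

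### 5.1 Cautions

RAFTER's privacy depends on a model, although its accuracy does not. An attacker whose side information has probability below $\beta$ under every admissible source is not covered. Some restriction is necessary: worst-case local privacy over all trajectories would hide every source, and Theorem 4 would then force a $\sqrt T$ cost.

The cohort is a persistent label, and we make no claim of unlinkability. We also make no claim about composing several collections on correlated values.

The result is asymptotic. Its constants and logarithmic powers are far too large for deployment. The optimal logarithmic factors, and the optimal error when $\delta=0$, remain open.

## 6 Related Work

Ding, Kulkarni and Yekhanin [2] formalize memoization as privacy among clients with the same behavior pattern, which leaves the pattern unprotected. Arcolezi et al. [3] use hashing to reduce the number of memoized values.

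The closest results on accuracy are those of Erlingsson et al. [4] and Ohrimenko, Wirth and Wu [5]. The latter obtain worst-case pure local privacy with error $\widetilde O(\sqrt m/(\varepsilon\sqrt N))$ for trajectories with at most $m$ changes. Even a one-state source can have $m$ of order $T$. Joseph et al. [6] allow independent daily draws. They interactively track the underlying mean when clients form large groups whose distributions seldom change.

Our privacy definition follows the Pufferfish framework [7]. Treating the generating distribution as the secret appears in profile-based privacy [8] and distribution privacy [9]. Protecting all sufficiently likely predicates resembles entropic security [10].

For Markov data, Song, Wang and Chaudhuri [11] release aggregates with noise governed by the mixing time. Chakrabarti et al. [12] determine the optimal independent noise for a known stationary binary chain. Ye et al. [13] hide the initial state of a known chain by redaction. These mechanisms are calibrated to the chain or to its mixing, and their secrets are states. To our knowledge, no earlier mechanism hides an unknown chain with error polylogarithmic in $T$, and the $k^{3/2}$ law is new.

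Several ingredients are borrowed:

- The opening example is a relative of von Neumann's procedure for removing bias from a coin [14].
- Dyadic decompositions come from continual counting [15], and assigning one level to each client comes from [4].
- Predicting a whole class of linear systems with fixed filters is the idea behind spectral filtering [16].
- Lemma 3 is a quantitative form of the invariant-polygon argument that Dmitriev and Dynkin, and later Karpelevich, used to locate eigenvalues of stochastic matrices [17].
- Lemma 4 is a uniform estimate in the spirit of the Katznelson–Tzafriri theorem [20].
- The lower bound uses Assouad's method, as applied to local privacy in [21].

## 7 Summary

A client can contribute to accurate daily statistics while hiding the process that drives its value. RAFTER does this by reporting randomized, widely spaced forecast errors, and it never estimates the process. The cost is polylogarithmic for reversible sources. For general $k$-state sources it is $k^{3/2}$ up to logarithmic factors, which is optimal until it reaches the cost of hiding arbitrary trajectories.

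## References

[1] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS 2014.

[2] B. Ding, J. Kulkarni, S. Yekhanin. Collecting telemetry data privately. NeurIPS 2017.

[3] H. Arcolezi, C. Pinzón, C. Palamidessi, S. Gambs. Frequency estimation of evolving data under local differential privacy. EDBT 2023.

[4] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.

[5] O. Ohrimenko, A. Wirth, H. Wu. Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data. PODS 2022.

[6] M. Joseph, A. Roth, J. Ullman, B. Waggoner. Local differential privacy for evolving data. NeurIPS 2018.

[7] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. ACM TODS, 2014.

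[8] J. Geumlek, K. Chaudhuri. Profile-based privacy for locally private computations. ISIT 2019.

[9] Y. Kawamoto, T. Murakami. Local obfuscation mechanisms for hiding probability distributions. ESORICS 2019.

[10] Y. Dodis, A. Smith. Entropic security and the encryption of high entropy messages. TCC 2005.

[11] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD 2017.

[12] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, F.-Y. Yu. Optimal local Bayesian differential privacy over Markov chains. arXiv:2206.11402.

[13] F. Ye, Z. Liu, P. Parag, S. El Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857.

[14] J. von Neumann. Various techniques used in connection with random digits. NBS Applied Mathematics Series 12, 1951.

[15] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010. Also T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

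[16] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS 2017.

[17] N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. Izv. Akad. Nauk SSSR Ser. Mat., 1946. Also F. Karpelevich. On the characteristic roots of matrices with nonnegative elements. Same journal, 1951.

[18] R. O'Donnell. *Analysis of Boolean Functions*, Chapters 9–10. Cambridge University Press, 2014.

[19] E. Mossel, R. O'Donnell, O. Regev, J. Steif, B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel J. Math., 2006.

[20] Y. Katznelson, L. Tzafriri. On power bounded operators. J. Funct. Anal., 1986.

[21] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

## Appendix

### Stability of the Forecasts

*Proof of Lemma 1.* Let $J$ be the real interval spanned by $W\cup I$. Its length $|J|$ is at least $16d^2n$.

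Let $q$ be a polynomial of degree below $d$. Markov's inequality gives $\max_J|q'|\le2d^2\max_J|q|/|J|$. Thus $|q|$ is at least half its maximum on a subinterval of length $4n$. This subinterval contains at least $3n$ days of $W$, so

$$\max_J|q|\le5d\,\|q\|_W.\tag{5}$$

Write $p=\sum_\omega p_\omega(t)\omega^t$ and $V=\sum_\omega\|p_\omega\|_W^2$. For $\omega\ne\omega'$, the real and imaginary parts of $p_\omega\overline{p_{\omega'}}$ have degree at most $2d-2$. The total variation of this product on $J$ is therefore at most $8d-8$ times its maximum modulus.

For any run $J'$ of consecutive days in $J$, summation by parts and (5) give

$$\Bigl|\sum_{t\in J'}p_\omega(t)\overline{p_{\omega'}(t)}\,(\omega/\omega')^t\Bigr|\le\frac{400d^3}{|\omega-\omega'|}\,\|p_\omega\|_W\|p_{\omega'}\|_W.$$

The spacing of $\Omega$ implies

$$\sum_{\omega'\ne\omega}\frac1{|\omega-\omega'|}\le2\sum_{l=1}^{K^2}\frac{K^2}{4l}\le\frac{K^2}{2}(1+2\ln K).$$

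Using $2xy\le x^2+y^2$, the cross terms in $\sum_{t\in J'}|p(t)|^2$ therefore have total modulus at most

$$200d^3K^2(1+2\ln K)\,V\le8d^2nV.$$

Taking $J'=W$ gives $V\le2\|p\|_W^2$. In particular, a trend vanishing on $W$ is zero.

Taking $J'=I$ and using (5) gives $\sum_{t\in I}p(t)^2\le(25+8)d^2nV\le66d^2n\|p\|_W^2$.

Finally, (5) and Cauchy–Schwarz give $|p(t)|\le5dK\sqrt V\le8dK\|p\|_W$ on $I$. ∎

### Deriving the Limit on Accuracy

*Proof of Theorem 4.* We use only the first $n=\lfloor k^3/10^4\rfloor$ days.

**Choosing frequencies.** Call $\theta=j/n$ *bad* if $q\theta$ is within $1/k$ of an integer for some $1\le q\le k/8$. Each $q$ accounts for at most $2n/k+q$ values of $j$ modulo $n$. So at most $n/4+k^2/64$ values are bad.

For large $k$, the set $\Theta$ of remaining frequencies with $0<j<n/2$ has size $m\ge n/8$. By Dirichlet's theorem, each $\theta\in\Theta$ lies within $1/(qk)$ of a fraction with denominator $q$, where $k/8<q\le k$.

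**Building the sources.** Take the regular polygon whose vertices are the $q$th roots of unity. Let $\lambda=e^{-\kappa}e^{2\pi i\theta}$ be its boundary point in direction $2\pi\theta$. The angular distance from $\lambda$ to a vertex is some $\gamma\le2\pi/(qk)$. Hence

$$\kappa=\ln\frac{\cos(\pi/q-\gamma)}{\cos(\pi/q)}\le\gamma\tan(\pi/q)\le\frac{4\pi^2}{q^2k}\le\frac{256\pi^2}{k^3}.$$

In particular, $n\kappa\le0.253$.

The point $\lambda$ is the mean of a random $q$th root of unity. Start a chain at $X_1=1$, and multiply by an independent copy of this random root at each step. Emit a sign with mean $\operatorname{Re}X_t$, or with mean $-\operatorname{Re}X_t$. This defines two $k$-state sources, whose mean trajectories are $\pm w_\theta$, where

$$w_\theta(t+1)=e^{-\kappa t}\cos(2\pi\theta t),\qquad0\le t<n.$$

The undamped cosines are orthogonal, with squared norm $n/2$. Expand each $e^{-\kappa t}$ in its Taylor series. In a linear combination with real coefficients $x_\theta$, the terms of order $l$ have total norm at most $(0.253^l/l!)\sqrt{n/2}\,\|x\|_2$. Since $e^{0.253}-1<0.3$,

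$$\Bigl\|\sum_\theta x_\theta w_\theta\Bigr\|_2\ge0.7\sqrt{n/2}\,\|x\|_2.\tag{6}$$

**Using privacy.** Let $P_\theta^\pm$ be the transcript laws of these $2m$ sources, and let $\bar P$ be their average. The laws are pairwise $(2\varepsilon,4\delta)$-close, so each is $(2\varepsilon,4\delta)$-close to $\bar P$.

The density $r$ of any one of them with respect to $\bar P$ is at most $2m$. Clip it to $[e^{-2\varepsilon},e^{2\varepsilon}]$, obtaining $r'$. Then $|r'-1|\le7\varepsilon$, $|r-r'|\le2m$ and $\int|r-r'|\,d\bar P\le8\delta$. Therefore

$$\int(r-1)^2\,d\bar P\le98\varepsilon^2+32m\delta\le100\varepsilon^2.\tag{7}$$

**Building the populations.** Put $\alpha=m/(40\varepsilon\sqrt N)\le1/2$, and draw $z$ uniformly from $\{\pm1\}^\Theta$. Each client independently picks a uniform $\theta\in\Theta$ and a sign with mean $\alpha z_\theta$. It then draws its trajectory from the corresponding source.

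Let $P_z$ be one client's transcript law. Its mean trajectory is

$$\mu_z=\frac\alpha m\sum_\theta z_\theta w_\theta.$$

If $z$ and $z'$ differ only at $\theta$, then $P_z-P_{z'}=\pm(\alpha/m)(P_\theta^+-P_\theta^-)$. Also, $P_{z'}\ge\bar P/2$. By (7),

$$\chi^2(P_z\,\|\,P_{z'})\le\frac{800\alpha^2\varepsilon^2}{m^2}=\frac1{2N}.$$

The two laws of all $N$ transcripts thus have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimate of $z$ therefore gets each coordinate wrong with probability at least $1/4$.

Given the operator's estimates $\hat\mu$, choose $\hat z$ to minimize $\|\hat\mu-\mu_{\hat z}\|_2$. Then $\|\hat\mu-\mu_z\|_2\ge\frac12\|\mu_{\hat z}-\mu_z\|_2$ and $\mathbb E\|\hat z-z\|_2^2\ge m$. By (6),

$$\Bigl(\tfrac1n\,\mathbb E\|\hat\mu-\mu_z\|_2^2\Bigr)^{1/2}\ge\frac{0.7}{2\sqrt2}\cdot\frac{\alpha}{\sqrt m}\ge\frac{\sqrt m}{170\,\varepsilon\sqrt N}.$$

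On each day, the clients' actual average differs from $\mu_z$ by at most $1/\sqrt N$ in root mean square. For large $k_0$, this is at most half of the last bound.

Hence, for some day and some fixed assignment of trajectories, the error is at least $\sqrt m/(340\varepsilon\sqrt N)$. Since $m\ge\lfloor k^3/10^4\rfloor/8$, the theorem follows. ∎
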